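# A short proof of a corrected monotonic reformulation of mixed variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thang, Le and Thuy reformulate a solvable mixed variational inequality with increasing, non-negative and suitably semicontinuous data as a monotonic optimization problem. We derive the equivalence from the equality case of a single chain of two inequalities. One constant in their formulation needs correcting, as an example shows. With the corrected constant, we prove the equivalence under the original hypotheses. With the original constant, we prove it in every instance where it is true. We also prove convergence of their algorithm for a continuous cost mapping and the standard bisection rule.

**Keywords:** Mixed variational inequality, monotonic optimization, gap function

**MSC Classification:** 47J20, 65K10, 90C26

## 1 Introduction

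Vectors are compared coordinate by coordinate, and $[u,v]$ denotes the box $\{x\in\mathbb R^n\mid u\le x\le v\}$. A real function $\phi$ is called increasing if $x\le y$ implies $\phi(x)\le\phi(y)$. Fix vectors $0\le u\le v$, maps $F:[u,v]\to\mathbb R^n$ and $g:[u,v]\to\mathbb R$, and a nonempty set

$$C:=\{x\in[u,v]\mid r(x)\le 0\le h(x)\}.$$

Here $r$ and $h$ are increasing, $r$ is lower semicontinuous, and $h$ is upper semicontinuous. Let $S$ be the solution set of the mixed variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge 0\quad\forall y\in C. \tag{MVI}$$

The main theorem of Thang, Le and Thuy [1, Theorem 5] identifies the solutions of (MVI) with the maximizers of a monotonic optimization problem whose optimal value is known in advance. Its hypotheses are:

- (A1) each $F_i$ is increasing, upper semicontinuous and non-negative on $[u,v]$;
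- (A2) $g$ is increasing, continuous and non-negative on $[u,v]$;
- (A3) $S\neq\emptyset$.

Two classical ideas lie behind this reformulation. One is the gap function of Auslender [2]; see [3] for equilibrium problems and [4, Lemma 2] for a nonconvex mixed variational inequality. The other is Tuy's use of an extra variable to maximize a difference of increasing functions (see [5], [6, Theorem 11.1] and the summary in [7, Section I]).

The proof in [1], the only one we know of, uses these ideas in turn. It shows that the extra constraint is active at an optimum, eliminates the extra variable through a sequence of max-min problems, and analyzes the resulting gap problem. A separate computation gives the converse.

That last computation contains an upper bound on the objective. Our observation is that the equality case of this bound gives both directions and the optimal value at once. No intermediate optimization problem, improvement of a feasible point, or compactness argument is needed. We also replace the sequential proof of upper semicontinuity in [1, Lemma 4] by an intersection of closed sets. Our proofs use none of the results cited above.

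The theorem cannot be proved exactly as printed in [1], because the constant in its extra constraint can exclude every solution (Example 5). We therefore treat two constants together. For the one that corresponds to Tuy's transformation, we prove the theorem under (A1)–(A3) alone. For the printed one, we prove it under an additional condition that is also necessary.

Section 2 contains the reformulation and its proof. Section 3, which is not needed for the main theorem, proves convergence of the algorithm of [1] for continuous $F$ and standard bisection, and explains why these restrictions are made. Section 4 concludes.

## 2 Monotonic optimization reformulation

**Definition 1** (see [5]) *A subset $G$ of a box $[a,b]$ is normal if $[a,z]\subseteq G$ for all $z\in G$, and conormal if $[z,b]\subseteq G$ for all $z\in G$. Maximizing an increasing function over the intersection of a normal set and a conormal set is called a monotonic optimization problem.*

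For $x\in[u,v]$ and a real constant $W$, put

$$
\begin{aligned}
p(x)&:=\inf_{y\in C}\{\langle F(x),y\rangle+g(y)\}, & q(x)&:=\langle F(x),x\rangle+g(x),\\
f(x,t)&:=p(x)+t, & \bar r(x,t)&:=\max\{r(x),\ t+q(x)-W\}.
\end{aligned}
$$

Further, let $\bar h(x,t):=h(x)$, $V:=q(v)-q(u)$, $a:=(u,0)$, $b:=(v,V)$, and

$$\overline R:=\{z\in[a,b]\mid \bar r(z)\le0\},\qquad \overline H:=\{z\in[a,b]\mid \bar h(z)\ge0\}.$$

We consider the problem

$$\max\{f(x,t)\mid (x,t)\in\overline R\cap\overline H\}. \tag{MOP}$$

Thus $(x,t)$ is feasible exactly when

$$x\in C,\qquad 0\le t\le V,\qquad q(x)+t\le W. \tag{1}$$

The problem printed in [1] has $W=V$. The corrected choice is $W=q(v)$. The two coincide when $q(u)=0$, and the next lemma shows that both give a monotonic optimization problem.

**Lemma 2** *Under* (A1) *and* (A2)*, the following hold for every $W$.*

(i) *$f$ is finite, increasing and upper semicontinuous.*

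(ii) *$q$ is non-negative and increasing (so $a\le b$), $\overline R$ is normal, and $\overline H$ is conormal.*

*Proof* (i) Fix $y\in C$. Since $y\ge0$, the function $x\mapsto\sum_i y_iF_i(x)+g(y)$ is non-negative, increasing and upper semicontinuous. All three properties pass to the infimum $p$; the last does so because $\{p\ge\alpha\}$ is the intersection of the closed sets $\{x\mid\langle F(x),y\rangle+g(y)\ge\alpha\}$, $y\in C$. As $C\ne\emptyset$, $p$ is finite, and the claim for $f=p+t$ follows.

(ii) Sums and products of non-negative increasing functions are non-negative and increasing, which gives the claim for $q$. Hence $\bar r$ is increasing, as is $\bar h$. So $\overline R$ is normal and $\overline H$ is conormal. □

We now prove the main theorem.

**Theorem 3** *Assume* (A1)–(A3) *and one of the following:*

(a) *$W=q(v)$;*

(b) *$W=V$, and $q(x)\le V$ for all $x\in S$.*

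*Then the optimal value of* (MOP) *is $W$, and $(x^*,t^*)$ is an optimal solution of* (MOP) *if and only if $x^*$ solves* (MVI) *and $t^*=W-q(x^*)$.*

*Proof* Let $(x,t)$ be feasible. Taking $y=x$ in the definition of $p$ and then using (1), we get

$$f(x,t)=p(x)+t\ \le\ q(x)+t\ \le\ W. \tag{2}$$

The first inequality is an equality exactly when $\langle F(x),y\rangle+g(y)\ge q(x)$ for all $y\in C$, that is, when $x\in S$. The second is an equality exactly when $t=W-q(x)$.

Every pair $(x,W-q(x))$ with $x\in S$ is feasible. Indeed, $0\le W-q(x)\le V$ follows from $q(u)\le q(x)\le q(v)$ in case (a), and from $0\le q(x)\le V$ in case (b). Since $S\ne\emptyset$, the bound $W$ is attained, and it is attained precisely at these pairs. □

**Remark 4** For $W=V$, the conclusion of Theorem 3 is exactly assertions (i) and (ii) of [1, Theorem 5]. The condition in (b) is necessary for this conclusion: if $(x,V-q(x))$ is optimal for every $x\in S$, then feasibility forces $V-q(x)\ge0$ on $S$. So case (b) covers every instance in which the printed theorem is true. Case (a) gives the reformulation for every instance satisfying (A1)–(A3), with the same objective and the same box. □

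The condition in (b) does not follow from (A1)–(A3), and without it both directions of the printed theorem can fail.

**Example 5** Let $u=(0,0)$, $v=(1,1)$, and

$$r(x)=h(x)=x_1+x_2-1,\qquad F(x)=(2x_1,\ 2x_1+1),\qquad g\equiv4.$$

Then $q(u)=4$, $q(v)=9$ and $V=5$. For $x,y\in C$ we have $\langle F(x),y\rangle+g(y)=2x_1+y_2+4$. Hence $S=\{(1,0)\}$, conditions (A1)–(A3) hold, and $q(x)=5+x_1$ on $C$.

If $W=V$, then (1) forces $0\le t\le -x_1$, so the only feasible point is $((0,1),0)$. It is optimal, although $(0,1)\notin S$. The solution $(1,0)$ corresponds to no feasible point. If instead $W=q(v)=9$, the unique optimal point is $((1,0),3)$. □

## 3 Branch-reduce-and-bound algorithm

We recall the iteration of [1, Algorithm 1], which is adapted from [8], with $W$ as the known optimal value. Each new box $M$ is replaced by a reduction $\operatorname{red}M$, a sub-box containing all optimal points of $M$. The standard rule splits a box at the midpoint of a longest edge.

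**Algorithm 1** Start with the list $\{\operatorname{red}[a,b]\}$ and repeat the following for $k=1,2,\dots$

*Step 1.* For each listed box $M=[c,d]$, choose a number $\mu(M)\le f(d)$ that bounds $f$ from above on the feasible points of $M$. Discard $M$ if $\bar r(c)>0$, $\bar h(d)<0$ or $\mu(M)<W$.

*Step 2.* Choose a feasible point $s^M$ in each remaining box, and let $s^k$ be one of these with the largest value of $f$. Stop if $f(s^k)=W$.

*Step 3.* Select a box $M_k=[c^k,d^k]$ with the largest $\mu$. Split it in two and replace it by the reductions of the two parts.

As in [1], we consider runs in which the points required in Step 2 can be supplied. The following argument is the usual one for branch-and-bound methods; compare [7, Theorem 1].

**Theorem 6** *In addition to the hypotheses of Theorem 3, assume that $F$ is continuous and that the standard rule is used. If Algorithm 1 generates an infinite sequence $\{s^k\}$, then each cluster point $(\bar x,\bar t)$ is optimal for* (MOP)*, and $\bar x$ solves* (MVI)*.*

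*Proof* Since $|p(x)-p(x')|\le\|v\|\,\|F(x)-F(x')\|$, the function $f$ is uniformly continuous on $[a,b]$. Since $q$ is continuous and $C$ is closed, the feasible set (1) is closed.

A bisection multiplies the sum of the $n+1$ edge lengths by at most $1-\frac1{2n+2}$, and a reduction does not increase this sum. At most $2^j$ boxes arise from exactly $j$ successive bisections, and each is selected at most once. Hence $d^k-c^k\to0$. As $f(d^k)\ge\mu(M_k)\ge W$, we obtain

$$0\le W-f(s^k)\le f(d^k)-f(s^{M_k})\le f(d^k)-f(c^k)\to0 .$$

Every cluster point is therefore feasible with value $W$, and Theorem 3 applies. □

Theorem 8 of [1] asserts this conclusion also for upper semicontinuous $F$ and for an adaptive splitting rule. With the reduction printed there and a free choice of $s^M$, both extensions fail, even when $V=q(v)$.

**Example 7** Let $n=1$, $u=0$, $r\equiv-1$ and $h\equiv0$. Because $h\equiv0$, the reduction of $[c,d]$ in [1, Proposition 7] keeps $c$ and replaces each $d_i$ by

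$$\sup\{\tau\in[c_i,d_i]\mid \bar r(c+(\tau-c_i)e^i)\le0\},$$

where $e^i$ is the $i$-th unit vector. In both cases below, (A1)–(A3) hold, $W=V=q(v)=1$, $f(x,t)=t$ and $\bar r(x,t)=t+q(x)-1$. We choose $\mu(M)=f(d)$ and $s^M=c$.

(i) Let $v=1$, $g\equiv0$, $F(x)=0$ for $x<1$, and $F(1)=1$, so that $S=[0,1)$. Use the standard rule. Reduction changes no box, and every lower corner is feasible but not optimal. All surviving boxes have $\mu=1$, so we may always select the one containing $(1,1)$. Then $M_k$ shrinks to $(1,1)$ and $f(s^k)\ge f(c^k)\to1$.

For fixed $j$, the boxes other than $M_j$ listed at iteration $j$ are never split, and their finitely many lower corners have $f<1$. So $s^k\in M_j$ for all large $k$. Thus $s^k\to(1,1)$, although $1\notin S$.

(ii) Let $v=2$, $F\equiv0$ and $g(x)=\max\{x-1,0\}$. The adaptive rule of [1, Section 3.3], applied at the upper corner $d$, takes the point $y$ on the segment from $c$ to $d$ with $\bar r(y)=0$. It cuts at $(y_i+d_i)/2$ in a coordinate $i$ that maximizes $d_i-y_i$.

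A box $[0,\delta]\times[0,1]$ with $1<\delta\le2$ is unchanged by reduction and has $y=\frac2{1+\delta}(\delta,1)$. It is therefore cut at $x=w$ for some $w\in(1,\delta)$. The right part is reduced to height $2-w<1$ and discarded, while the left part has the same form as before. Starting from $\delta=2$, the run is infinite with $s^k=(0,0)$ for all $k$, and this point is not optimal for (MOP). □

## 4 Conclusion

Under (A1)–(A3) and with $W=q(v)$, the equivalence of (MVI) and (MOP) is the equality case of $p(x)+t\le q(x)+t\le W$. With the constant $W=V$ printed in [1], the full equivalence holds if and only if $q\le V$ on $S$. In either setting, if $F$ is continuous and standard bisection is used, every cluster point of an infinite run of the algorithm yields a solution of (MVI).
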